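\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\sD}{\mathscr D}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\fR}{\mathfrak R}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\ve}{\varepsilon}
\newcommand{\OD}{\texttt{OD}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\kl}{\mathrm{kl}}

\title{Minimax Regret for Risk-sensitive Reinforcement Learning\\ with Lipschitz Dynamic Risk Measures}
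\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the minimax regret of tabular episodic reinforcement learning with Lipschitz dynamic risk measures. Let $L_{1,h}$ and $L_{\infty,h}$ be the Wasserstein and supremum Lipschitz constants at step $h$, and let $\tilde L_{1,h}=\prod_{i\le h}L_{1,i}$. Liang and Luo proved the bound $\tO(\sum_hL_{\infty,h}\tilde L_{1,h-1}\sqrt{S^2AK})$. We give a model-based algorithm with regret $\tO\big((SAK\sum_hL_{\infty,h}^2\tilde L_{1,h-1})^{1/2}\big)$, with no lower-order term and no convexity assumption. A refinement of this bound is matched by a lower bound for every number of episodes and every sequence of Lipschitz constants. A sharper bound holds for concave or convex risk measures, and it gives the minimax regret of dynamic CVaR at every risk level.
\end{abstract}

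\section{Introduction}
In risk-sensitive reinforcement learning (RSRL), a policy is judged by a risk measure of its rewards instead of their mean. A \emph{static} risk measure is applied once, to the total reward. A \emph{dynamic} risk measure (DRM) is applied at each step, to the value of the next state \citep{rus10}. The second formulation has a Bellman equation and Markov optimal policies, so planning is easy and the main question is the cost of learning.

This paper concerns that cost in a Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$, played for $K$ episodes. \citet{ll23} introduced the class of Lipschitz DRMs. It contains conditional value at risk (CVaR) and, under bounded-slope conditions, spectral and distortion risk measures and optimized certainty equivalents (OCEs). Their main theorem is
\begin{equation}\label{eq:old}
\Reg(K)\le\tO\Big(\sum_{h=1}^{H-1}L_{\infty,h}\tilde L_{1,h-1}\sqrt{S^2AK}\Big).
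\end{equation}
Their lower bound is smaller by $\sqrt S$, and it does not contain the product $\tilde L_{1,h-1}$, which is typically exponential in $h$. We close both gaps and also find the dependence on the horizon.

The first difficulty is the propagation of errors. A Lipschitz bound multiplies the whole error by $L_{1,h}$ at each step. A constant shift, however, passes through a risk measure unchanged. We therefore propagate only the part of the error above a threshold $\ve$. This part is quadratic in the estimation error, and optimizing $\ve$ produces the square root of $\tilde L_{1,h-1}$. A general DRM has no law of total variance, so we let the threshold depend concavely on the current value. The resulting Jensen gap pays for the variance term.

The second difficulty is that the optimistic values depend on the data used to back them up. The profile method of \citet{zcld24} handles this in the risk-neutral case, but it controls only sums over many steps. That is not enough when one step has a large Lipschitz constant. At such steps we round the optimistic values upward to a geometric grid. The rounded values decrease over time, so they have few possible trajectories and a union bound is affordable.

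Our contributions are as follows.

\textbf{1.} We give an algorithm that does not use the Lipschitz constants and has regret
\begin{equation}\label{eq:new}
\tO\bigg(\sqrt{SAK\sum_{h=1}^{H-1}L_{\infty,h}^2\tilde L_{1,h-1}}\bigg).
\end{equation}
If the risk measure at step $h$ is concave or convex, $L_{\infty,h}^2$ improves to $(H-h)L_{\infty,h}$. We also obtain a gap-dependent bound that is linear in $S$.

\textbf{2.} We refine \eqref{eq:new} to an explicit rate $\fR(K)$ and prove a matching lower bound for all $K\ge1$ and all sequences of Lipschitz constants, up to a normalization that costs a factor of two.

\textbf{3.} We deduce the minimax regret of dynamic CVaR. For a level $\alpha\le1/2$ and $K\ge SA\alpha^{-(H-1)}$, it is $\tilde\Theta(\sqrt{SAK/\alpha^{H-1}})$.

\subsection{Related Work}
\paragraph{Regret bounds with static risk measures.}
The entropic risk measure is treated by \citet{fei20,fei21}. Static CVaR and its relatives are treated by \citet{bas22}, \citet{wang23} and \citet{chen26}. Apart from the entropic case, these objectives differ from ours.

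\paragraph{Regret bounds with DRMs.}
The closest work is \citet{ll23}. A square root of the product of Lipschitz constants was known for dynamic CVaR \citep{du23} and for concave OCEs \citep{xu23}. Both proofs use a change of measure derived from concavity, and both bounds are linear in $S$. With function approximation, \citet{chen24} study dynamic CVaR, while \citet{lam23} and \citet{rz26} study coherent measures with several next-state samples per visit. \citet{mt26} study the sample complexity of discounted problems with OCEs.

\paragraph{Techniques we build on.}
Optimism through a shifted distribution function appears in \citet{ker20}, \citet{ll23b} and the algorithm \texttt{OVI-DRM} of \citet{ll23}. Values that decrease across episodes appear in \citet{azar17}. Doubling batches and the union bound over their schedules are taken from \citet{zcld24}. Clipping of errors is used in the gap-dependent analysis of \citet{sj19}. Our hard instances combine the waiting state of \citet{dom21} with the rarely traversed chain of \citet{du23}.

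Section~\ref{sec:pre} fixes the setting, Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:main} states the results. Section~\ref{sec:sketch} outlines the main proof and Section~\ref{sec:con} concludes. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
\paragraph{Notations.}
Let $[N]=\{1,\dots,N\}$, $x_+=\max\{x,0\}$ and $M_h=H-h$, where $H\ge2$. The letter $C$ denotes absolute constants, and $\tO$ hides logarithms of $S,A,H,K,1/\delta$. Distributions are identified with their distribution functions (CDFs), and $\sD([0,M])$ is the set of distributions on $[0,M]$. We write $F\succeq G$ if $F\le G$ pointwise. For a function $f$ and a probability vector $P$ on the states, $(f,P)$ is the law of $f$ under $P$ and $Pf$ is its mean.

\paragraph{Static risk measure.}
A risk measure $\rho$ is a functional on the bounded random variables of an atomless probability space. It is law-invariant, monotone and translation-invariant ($\rho(X+b)=\rho(X)+b$), and $\rho(0)=0$. Hence $F\succeq G$ implies $\rho(F)\ge\rho(G)$, and $\rho$ maps $\sD([0,M])$ into $[0,M]$. Concavity and convexity refer to $\rho$ as a function of the random variable. For example, CVaR at level $\alpha\in(0,1]$ is the concave risk measure $\sup_z\{z-\bE(z-X)_+/\alpha\}$.

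\paragraph{Lipschitz continuity.}
Let $\norm{F-G}_1=\int|F-G|$ and $\norm{F-G}_\infty=\sup|F-G|$. We also use the classical arcsine transform $\vartheta(p)=\arcsin\sqrt p$ and the metric
\[
d(F,G)=\sup_x|\vartheta(F(x))-\vartheta(G(x))|\le\pi/2 .
\]
Since $\sin$ and $\sin^2$ are $1$-Lipschitz, $d(F,G)$ dominates both $\sup|\sqrt F-\sqrt G|$ and $\norm{F-G}_\infty$. Since $\vartheta(1-p)=\pi/2-\vartheta(p)$, it can equally be computed from $1-F$ and $1-G$.

\paragraph{Episodic MDP.}
The MDP has states $\cS$, actions $\cA$, unknown transitions $P_h(s,a)$ and known rewards $r_h(s,a)\in[0,1]$. In episode $k$ the learner is given an arbitrary initial state $s_1^k$. It selects a deterministic Markov policy $\pi^k$ and observes the trajectory $(s_h^k,a_h^k)_{h\in[H]}$.

\paragraph{Dynamic programming with DRM.}
Given risk measures $\rho_1,\dots,\rho_{H-1}$, set $Q_H^\pi=r_H$ and
\[
Q_h^\pi(s,a)=r_h(s,a)+\rho_h\big(V_{h+1}^\pi,P_h(s,a)\big),\qquad V_h^\pi(s)=Q_h^\pi(s,\pi_h(s)).
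\]
The optimal values $Q_h^*$ and $V_h^*$ obey the same recursion with $V_h^*(s)=\max_aQ_h^*(s,a)$. For every $\pi$ we have $0\le V_{h+1}^\pi\le V_{h+1}^*\le M_h$.

\paragraph{Regret.}
The regret is $\Reg(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big)$.

\section{Algorithm}\label{sec:alg}
\begin{assumption}\label{asp}
For each $h\in[H-1]$, $\rho_h$ is a risk measure, and for all $F,G\in\sD([0,M_h])$,
\[
|\rho_h(F)-\rho_h(G)|\le\min\{L_{1,h}\norm{F-G}_1,\ L_{\infty,h}\norm{F-G}_\infty\}.
\]
\end{assumption}
Testing on the point masses at $0$ and $M_h$ shows that $L_{1,h}\ge1$ and $L_{\infty,h}\ge M_h$. For CVaR, $L_{1,h}=1/\alpha$ and $L_{\infty,h}=M_h/\alpha$.

\begin{remark}
This is the setting of \citet{ll23}, who regard monotonicity and translation invariance as intrinsic to a risk measure. Their proof of \eqref{eq:old} does not use translation invariance, whereas our proof of \eqref{eq:new} does. Proposition~\ref{prop:noti} improves \eqref{eq:old} without it.
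\end{remark}

\subsection{\texttt{ODVI-DRM}}
The algorithm is value iteration with an optimistic distribution. Fix $\delta\in(0,1)$ and let $\iota=2\ln(4SAHK/\delta)$, so that $\iota>4$.

The visits to each triple $(h,s,a)$ are divided into consecutive batches of sizes $1,2,4,\dots$. In episode $k$ the batch \emph{in force} is the last one completed. Its size is $n_h^k(s,a)$ and its empirical transition vector is $\hat P_h^k(s,a)$. Before the first visit, $n_h^k=1$ and $\hat P_h^k$ is uniform.

For $f:\cS\to[0,M_h]$ and $c>0$, let $\OD_h(f,P,c)$ be the distribution $G\in\sD([0,M_h])$ with
\[
1-G(x)=\sin^2\big(\min\{\vartheta(P(f>x))+c,\ \pi/2\}\big),\qquad 0\le x<M_h .
\]
It has at most $S+1$ atoms and is computed by sorting $f$. Three properties follow directly from the formula.
\begin{itemize}
\item[(O1)] If $f\ge g$, then $\OD_h(f,P,c)\succeq\OD_h(g,P,c)$.
\item[(O2)] If $d((f,P),(f,P'))\le c$, then $\OD_h(f,P,c)\succeq(f,P')$.
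\item[(O3)] $d(\OD_h(f,P,c),(f,P))\le c$.
\end{itemize}

\begin{algorithm}[h]
\caption{\texttt{ODVI-DRM}}\label{alg}
\begin{algorithmic}[1]
\State Input: $(\rho_h)_{h\in[H-1]}$, $K$, $\delta$. Set $Q_h^0\equiv M_h+1$.
\For{$k=1,\dots,K$}
\State $Q_H^k\gets r_H$ and $V_H^k(\cdot)\gets\max_ar_H(\cdot,a)$
\For{$h=H-1,\dots,1$}
\State $c_h^k(\cdot,\cdot)\gets\sqrt{\iota/n_h^k(\cdot,\cdot)}$
\State $Q_h^k(\cdot,\cdot)\gets\min\big\{Q_h^{k-1}(\cdot,\cdot),\ r_h(\cdot,\cdot)+\rho_h\big(\OD_h(V_{h+1}^k,\hat P_h^k(\cdot,\cdot),c_h^k(\cdot,\cdot))\big)\big\}$
\State $V_h^k(\cdot)\gets\max_aQ_h^k(\cdot,a)$
\EndFor
\State Play a policy $\pi^k$ that is greedy for $Q^k$, and update the batches
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:main}
For each $h$ let $\Gamma_h=L_{\infty,h}^2$. If $\rho_h$ is concave or convex, we may instead take the smaller value $\Gamma_h=M_hL_{\infty,h}$. In both cases $\Gamma_h\ge M_h^2$. For $\ve>0$ define
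\begin{gather*}
L_{1,h}(\ve)=\min\{L_{1,h},L_{\infty,h}/\ve\},\qquad \tilde L_{1,h}(\ve)=\prod_{i=1}^hL_{1,i}(\ve),\\
\Lambda(\ve)=\sum_{h\in[H-1]:\,M_h\ge\ve}\Gamma_h\tilde L_{1,h-1}(\ve),\qquad
\fR(K)=\inf_{\ve>0}\Big\{K\ve+\frac{SA\,\Lambda(\ve)}{\ve}\Big\}.
\end{gather*}
Here $L_{1,h}(\ve)$ measures how much step $h$ can amplify a rare error of size $\ve$. The function $\Lambda$ is nonincreasing. It equals
\[
\Lambda_0=\sum_{h=1}^{H-1}\Gamma_h\tilde L_{1,h-1}
\]
for $\ve\le\ve_0=\min\{1,\min_hL_{\infty,h}/L_{1,h}\}$. Therefore $\fR(K)\le2\sqrt{SAK\Lambda_0}$ for all $K$, and $\fR(K)\ge\sqrt{SAK\Lambda_0}$ for $K\ge SA\Lambda_0/\ve_0^2$. Also $H-1\le\fR(K)\le(H-1)K$.

\subsection{Worst-case Regret Bounds}
\begin{theorem}[Worst-case regret upper bound]\label{thm:ub}
Let Assumption~\ref{asp} hold. For every MDP and every $K\ge1$, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
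\begin{equation}\label{eq:clip}
\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)-14\iota\ve\big)_+\le C\iota^3\,\frac{SA\,\Lambda(\ve)}{\ve}\qquad\text{for all }\ve>0.
\end{equation}
On the same event,
\[
\Reg(K)\le C\iota^2\,\fR(K)\le2C\iota^2\sqrt{SAK\sum_{h=1}^{H-1}\Gamma_h\tilde L_{1,h-1}} .
\]
\end{theorem}

For the lower bound, call the constants \emph{normalized} if $L_{1,h}\ge1$ and
\[
\min\{2,L_{1,h}\}M_h\le L_{\infty,h}\le L_{1,h}M_h\qquad\text{for all }h .
\]
The right inequality can always be arranged, because $\norm{F-G}_1\le M_h\norm{F-G}_\infty$. The left one then requires at most doubling each $L_{\infty,h}$. This at most doubles $\fR(K)$, as one sees by replacing $\ve$ with $2\ve$.

\begin{theorem}[Minimax lower bound]\label{thm:lb}
Let $S\ge4$ and $A\ge2$. Consider either of the following cases.
\begin{itemize}
\item[(i)] The constants are arbitrary and normalized, and $\Gamma_h=L_{\infty,h}^2$. The $\rho_h$ are the risk measures of Lemma~\ref{lem:hard}, which depend only on $(M_h,L_{1,h},L_{\infty,h})$ and satisfy Assumption~\ref{asp}.
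\item[(ii)] Each $\rho_h$ is CVaR at an arbitrary level $\alpha_h\in(0,1]$, with $L_{1,h}=1/\alpha_h$, $L_{\infty,h}=M_h/\alpha_h$ and $\Gamma_h=M_hL_{\infty,h}$.
\end{itemize}
For every $K\ge1$ and every algorithm, there are an MDP and a deterministic sequence of initial states such that $\bE[\Reg(K)]\ge\fR(K)/384$.
\end{theorem}

Taking $\delta=1/(2K)$ turns Theorem~\ref{thm:ub} into a bound in expectation. The minimax expected regret over Lipschitz DRMs with given normalized constants is thus $\fR(K)$, within a factor $C\ln^2(SAHK)$.

\begin{corollary}[Dynamic CVaR]\label{cor}
Let $S\ge4$, $A\ge2$, and let every $\rho_h$ be CVaR at level $\alpha\in(0,1]$. The minimax expected regret is $\tilde\Theta(\fR(K))$ for all $K$. For $K\ge SA\Lambda_0$ it is $\tilde\Theta(\sqrt{SAK\Lambda_0})$, where
\[
\Lambda_0=\sum_{h=1}^{H-1}\frac{(H-h)^2}{\alpha^h}=\Theta\Big(\frac{\min\{H,(1-\alpha)^{-1}\}^3}{\alpha^{H-1}}\Big).
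\]
\end{corollary}
This is Theorem~\ref{thm:ub} and Theorem~\ref{thm:lb}(ii), with $\ve_0=1$.

\paragraph{Comparisons and Discussions.}
Relative to \eqref{eq:old}, Theorem~\ref{thm:ub} removes a factor $\sqrt S$, replaces $\tilde L_{1,h-1}$ by its square root, and replaces the sum over steps by a Euclidean norm. For concave OCEs, \citet{xu23} obtain $\tO(\sum_hL_{\infty,h}(\tilde L_{1,h-1}S^2AK)^{1/2})$. There we again remove $\sqrt S$ and pass to a Euclidean norm, and we also replace $L_{\infty,h}$ by $(M_hL_{\infty,h})^{1/2}$.

For dynamic CVaR with stationary transitions, the worst-case bounds of \citet{du23} are $\tO(\sqrt{S^2AH^3K/\alpha^{H+1}})$ and $\Omega(\sqrt{AK/\alpha^{H-1}})$. Our upper bound applies to their model and is smaller by a factor of order at least $\sqrt S/\alpha$. They ask for one algorithm that is optimal in both the risk-sensitive and the risk-neutral case. Corollary~\ref{cor} provides one for step-dependent transitions. For the mean, $\fR(K)=\Theta(\min\{HK,\sqrt{SAH^3K}\})$, which is the rate of \citet{zcld24}.

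These comparisons ignore logarithms, and our factor $\iota^2$ exceeds the $\sqrt\iota$ hidden in \eqref{eq:old}. In particular, when $K$ is exponential in $H$, the gap between our two bounds is polynomial in $H$. Theorem~\ref{thm:lb}(i) also concerns the hardest risk measure with the given constants. A particular one, such as the entropic measure, can be easier.

\begin{proposition}\label{prop:noti}
Suppose that in Assumption~\ref{asp} translation invariance is replaced by $\rho_h(b)=b$ for all constants $b$. With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\Reg(K)\le C\iota^2\Big(SAK\sum_{h=1}^{H-1}L_{\infty,h}^2\tilde L_{1,h-1}^2\Big)^{1/2}.
\]
\end{proposition}

\subsection{Gap-dependent Regret Bounds}
Let $\Delta_h(s,a)=V_h^*(s)-Q_h^*(s,a)$, and let $\Delta_{\min}$ be its smallest positive value.

\begin{theorem}[Gap-dependent regret upper bound]\label{thm:gap}
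Under Assumption~\ref{asp}, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies $\Reg(K)\le C\iota^4SAH\Lambda_0/\Delta_{\min}$.
\end{theorem}
The corresponding bound of \citet{ll23} has $S^2(\sum_hL_{\infty,h}\tilde L_{1,h-1})^2$ in place of $S\Lambda_0$, and a single logarithm. We do not claim that Theorem~\ref{thm:gap} is tight.

\section{Proof Sketch of Theorem~\ref{thm:ub}}\label{sec:sketch}
Call a step $h$ \emph{mild} if $L_{1,h}\le2$ and \emph{steep} otherwise. Let $\eta_h^k$ be the error of the optimistic distribution in the metric $d$.

\paragraph{Step 1: optimism and concentration.}
Properties (O1) and (O2) give $V^k\ge V^*$. We then bound $Y_h$, the expected sum of $(\eta_h^k)^2$ over the episodes. Counting schedules gives $\tO(SAM_h)$ for the total over all mild steps from $h$ on. Counting rounded trajectories gives $\tO(SA)$ for each steep step separately.

\paragraph{Step 2: a clipped recursion.}
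Let $X_h^k$ be the excess of $V_h^k-V_h^{\pi^k}$ over a threshold of order $\iota\ve$. We prove
\[
X_h^k\le L_{1,h}(\ve)\,P_hX_{h+1}^k+\tO\big(\Gamma_h(\eta_h^k)^2/\ve\big),
\]
except that rounding multiplies the first term by $1+1/\iota$ at steep steps.

\paragraph{Step 3: summation.}
If there are more than $\iota$ relevant steep steps, \eqref{eq:clip} is trivial. Otherwise rounding costs a factor of at most $e$ in total. Unrolling the recursion and inserting Step 1 gives \eqref{eq:clip}.

\section{Conclusions}\label{sec:con}
The two Lipschitz constants determine the worst-case regret of a class of DRMs up to logarithms, and one algorithm attains this regret without knowing them. It remains open to reduce the factor $\iota^2$, to find the optimal rate for each individual risk measure, and to find the optimal rate for stationary transitions.

\appendix

\section{Risk Measures}
In this appendix we fix a step $h$ and omit it from the notation.

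\begin{lemma}[Clipped comparison]\label{lem:clip}
For $f,g:\cS\to[0,M]$, $b\ge0$ and $\ve>0$,
\begin{align}
\rho(f,P)-\rho(g,P)&\le b+L_1P(f-g-b)_+,\label{eq:c1}\\
\rho(f,P)-\rho(g,P)&\le b+\ve+L_1(\ve)P(f-g-b)_+.\label{eq:c2}
\end{align}
\end{lemma}
\begin{proof}
The function $f_b=\max\{f-b,g\}$ takes values in $[0,M]$. Monotonicity and translation invariance give $\rho(f,P)\le b+\rho(f_b,P)$. Coupling the two laws through the state, as in \citet{ll23}, gives $\norm{(f_b,P)-(g,P)}_1\le P(f_b-g)=P(f-g-b)_+$. This proves \eqref{eq:c1}.

The function $f_{b+\ve}$ differs from $g$ only where $f-g-b>\ve$. By Markov's inequality, $\norm{(f_{b+\ve},P)-(g,P)}_\infty\le P(f-g-b)_+/\ve$. Hence the left side of \eqref{eq:c2} is at most $b+\ve+(L_\infty/\ve)P(f-g-b)_+$. Together with \eqref{eq:c1}, this proves \eqref{eq:c2}.
\end{proof}

\begin{lemma}\label{lem:mod}
For $F,G\in\sD([0,M])$, $|\rho(F)-\rho(G)|\le3\sqrt\Gamma\,d(F,G)$.
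\end{lemma}
\begin{proof}
For $\Gamma=L_\infty^2$ this follows from $\norm{F-G}_\infty\le d(F,G)$. Now let $\rho$ be concave, $\Gamma=ML_\infty$ and $\eta=d(F,G)>0$. Put $z=\sqrt{M/L_\infty}/\eta$. If $z\le1$, then $|\rho(F)-\rho(G)|\le M\le\sqrt\Gamma\eta$.

Otherwise let $N=\lceil z\rceil\in[2,2z]$, and consider the CDF $G'=\min\{1,\frac N{N-1}G\}$. We have $F\le(\sqrt G+\eta)^2\le\frac N{N-1}G+N\eta^2$, so $F\le G'+N\eta^2$. Therefore
\[
\rho(F)\ge\rho(\max\{F,G'\})\ge\rho(G')-L_\infty N\eta^2 .
\]
Let $X\sim G'$, and let $U$ be independent of $X$ and uniform on $[N]$. Set $X_i=M$ if $U=i$ and $X_i=X$ otherwise. Below $M$, the CDF of $X_i$ is $(1-1/N)G'\le G$. The average of the $X_i$ is at most $X+M/N$. By concavity,
\[
\rho(G)\le\frac1N\sum_i\rho(X_i)\le\rho\Big(\frac1N\sum_iX_i\Big)\le\rho(G')+\frac MN .
\]
Thus $\rho(G)-\rho(F)\le M/z+2L_\infty z\eta^2=3\sqrt\Gamma\eta$, and $F$ and $G$ can be exchanged. If $\rho$ is convex, apply this to the concave risk measure $X\mapsto M-\rho(M-X)$. The reflection preserves $d$ and the Lipschitz constants.
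\end{proof}

\begin{lemma}\label{lem:var}
Let $F,G\in\sD([0,M])$, and let $F$ have variance $M^2\sigma^2$. If $\eta\ge\max\{d(F,G),K^{-1/2}\}$, then $\norm{F-G}_1\le M(\sigma\eta\sqrt\iota+3\eta^2)$.
\end{lemma}
\begin{proof}
Rescale so that $M=1$, and let $\mu$ be the mean of $F$. A second-order expansion of $\sin^2$ gives $|F-G|\le2\eta\sqrt{F(1-F)}+\eta^2$ pointwise. Moreover,
\[
\int_0^1|x-\mu|F(1-F)\,dx\le\int_0^\mu(\mu-x)F\,dx+\int_\mu^1(x-\mu)(1-F)\,dx=\frac{\sigma^2}2 .
\]
On $\{|x-\mu|\le K^{-1/2}\}$ use $\sqrt{F(1-F)}\le1/2$. On the rest of $[0,1]$ use the Cauchy--Schwarz inequality, noting that the integral of $1/|x-\mu|$ there is at most $\ln K\le\iota/2$. This gives $\int_0^1\sqrt{F(1-F)}\,dx\le K^{-1/2}+\sigma\sqrt\iota/2$, and the claim follows.
\end{proof}

\section{Proofs of Regret Upper Bounds}
\subsection{Worst-case Regret Upper Bound}
By construction, $V_{h+1}^k$ takes values in $[0,M_h]$ and is nonincreasing in $k$. Since $Q_h^k\le r_h+M_h$ and $Q_h^{\pi^k}\ge r_h$, we also have
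\begin{equation}\label{eq:triv}
V_h^k-V_h^{\pi^k}\le M_h\qquad\text{for all }h\in[H].
\end{equation}

\paragraph{Step 1: optimism and concentration.}
Let $\cD=\{0\}\cup\{(1+1/\iota)^i/K:0\le i\le\lceil\iota^2\rceil\}$. This grid has at most $2\iota^2$ points, and its largest point is at least $2^\iota/K\ge H$. Let $D_h^k(s)$ be the smallest point of $\cD$ that is at least $V_h^k(s)-V_h^*(s)$, and put
\[
\bar V_h^k=\min\{M_{h-1},V_h^*+D_h^k\}.
\]
These functions appear only in the analysis. We have $\bar V_H^k=V_H^k$, and whenever $V_h^k\ge V_h^*$,
\begin{equation}\label{eq:round}
V_h^k\le\bar V_h^k\le V_h^k+(V_h^k-V_h^*)/\iota+1/K .
\end{equation}
Set $f_h^k=V_{h+1}^k$ if $h$ is mild and $f_h^k=\bar V_{h+1}^k$ if $h$ is steep. Define
\[
\eta_h^k(s,a)=c_h^k(s,a)+d\big((f_h^k,\hat P_h^k(s,a)),(f_h^k,P_h(s,a))\big),\qquad
Y_h=\sum_{k=1}^K\bE_k\big[\eta_h^k(s_h^k,a_h^k)^2\big].
\]
Here $\bE_k$ conditions on the first $k-1$ episodes and on $s_1^k$, which determine $\pi^k$, $V^k$ and $\eta^k$. Note that $1/K\le(\eta_h^k)^2\le4\iota$. By (O3), omitting $(s,a)$,
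\begin{equation}\label{eq:eta}
d\big(\OD_h(f_h^k,\hat P_h^k,c_h^k),(f_h^k,P_h)\big)\le\eta_h^k .
\end{equation}

\begin{fact}\label{fct}
If $\hat p$ is the mean of $n$ independent Bernoulli$(p)$ variables, then $\bP\big(n(\vartheta(\hat p)-\vartheta(p))^2>z\big)\le2e^{-z}$ for all $z\ge0$.
\end{fact}
\begin{proof}
The Chernoff bound gives $\bP(n\,\kl(\hat p,p)>z)\le2e^{-z}$, where $\kl$ is the Bernoulli relative entropy. By Jensen's inequality,
\[
\kl(q,p)\ge-2\ln\big(\sqrt{qp}+\sqrt{(1-q)(1-p)}\big)=-2\ln\cos(\vartheta(q)-\vartheta(p))\ge(\vartheta(q)-\vartheta(p))^2.\qedhere
\]
\end{proof}

\begin{lemma}[Good event]\label{lem:good}
With probability at least $1-\delta$, the following statements hold.
\begin{itemize}
\item[(a)] $V_h^k\ge V_h^*$ for all $k$ and $h$.
\item[(b)] $\sum_{i\ge h,\ i\text{ mild}}Y_i\le48SAM_h\iota^2$ for all $h\in[H-1]$.
\item[(c)] $Y_h\le38SA\iota^3$ for all steep $h$.
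\end{itemize}
\end{lemma}
\begin{proof}
Draw in advance, independently for each $(h,s,a)$, an i.i.d.\ sequence of next states, and reveal one term per visit. Let $\hat P_{h,s,a,j}$ be the empirical vector of the batch of size $2^j$. Only indices $0\le j<J=\lfloor\log_2K\rfloor+1$ are used, and $J\le\min\{\iota,K\}$.

\emph{Optimism.} A function on $\cS$ has at most $S$ nonempty sublevel sets. By Fact~\ref{fct}, outside an event of probability $2S^2AHJe^{-\iota}\le\delta/8$,
\[
d\big((V_{h+1}^*,\hat P_{h,s,a,j}),(V_{h+1}^*,P_h(s,a))\big)\le\sqrt{\iota/2^j}\qquad\text{for all }h,s,a,j.
\]
For an unvisited triple, $c_h^k=\sqrt\iota>\pi/2\ge d$. So if $V_{h+1}^k\ge V_{h+1}^*$, then (O1) and (O2) give $\OD_h(V_{h+1}^k,\hat P_h^k,c_h^k)\succeq(V_{h+1}^*,P_h)$. Induction on $k$, and backward on $h$, yields $Q_h^k\ge Q_h^*$. This proves (a).

\emph{A moment bound.} For a sequence $\mathbf g=(g^1,\dots,g^K)$ of functions on $\cS$, let
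\[
Z_{h,s,a,j}(\mathbf g)=2^j\max_kd\big((g^k,\hat P_{h,s,a,j}),(g^k,P_h(s,a))\big)^2,\qquad Z_h(\mathbf g)=\sum_{s,a,j}Z_{h,s,a,j}(\mathbf g).
\]
For fixed $\mathbf g$, the summands are independent, and Fact~\ref{fct} gives $\bP(Z_{h,s,a,j}>z)\le2KSe^{-z}$. Hence
\[
\bE e^{Z_{h,s,a,j}/2}\le\int_0^\infty\min\{1,2KS/y^2\}\,dy=\sqrt{8KS}\le e^{\iota/2},
\]
and so
\begin{equation}\label{eq:mgf}
\bE e^{Z_h(\mathbf g)/2}\le e^{SA\iota^2/2}.
\end{equation}

\emph{Counting schedules.} This part adapts \citet{zcld24}. Fix $h$. A schedule $\tau$ assigns a value in $[K]\cup\{\infty\}$ to each $(i,s,a,j)$ with $h<i<H$. It records the first episode at whose start that batch is complete. There are at most $(K+1)^{SAJM_h}\le e^{SAM_h\iota^2/2}$ schedules.

For a fixed $\tau$, run the updates of Algorithm~\ref{alg} at the steps after $h$, using in episode $k$ the largest batch whose entry is at most $k$. If there is none, treat the triple as unvisited. For each $i\ge h$, this defines a sequence $\mathbf V_{i+1}^\tau$ that depends only on the samples of the steps after $i$. The actual sequence $\mathbf V_{i+1}=(V_{i+1}^k)_k$ equals $\mathbf V_{i+1}^\tau$ for the realized schedule.

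Integrate out the samples of step $h$, then those of step $h+1$, and so on. By \eqref{eq:mgf}, for each fixed $\tau$,
\[
\bE\exp\Big(\frac12\sum_{i=h}^{H-1}Z_i(\mathbf V_{i+1}^\tau)\Big)\le e^{SAM_h\iota^2/2}.
\]
Markov's inequality and a union bound over $\tau$ show that, except with probability $e^{-SAM_h\iota^2/2}\le e^{-\iota}$,
\begin{equation}\label{eq:Z1}
\sum_{i=h}^{H-1}Z_i(\mathbf V_{i+1})\le3SAM_h\iota^2 .
\end{equation}

\emph{Counting rounded trajectories.} For each $s$, the sequence $(D_{h+1}^k(s))_k$ is nonincreasing in $\cD$. It is therefore determined by the number of times it takes each value. So $\bar{\mathbf V}_{h+1}=(\bar V_{h+1}^k)_k$ lies in a deterministic set of size at most $(K+1)^{S|\cD|}\le e^{S\iota^3}$. By \eqref{eq:mgf} and a union bound, except with probability $\exp(S\iota^3+SA\iota^2/2-2SA\iota^3)\le e^{-\iota}$,
\begin{equation}\label{eq:Z2}
Z_h(\bar{\mathbf V}_{h+1})\le4SA\iota^3 .
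\end{equation}

\emph{From $Z_h$ to $Y_h$.} Let $\mathbf f_h=(f_h^k)_k$. Each triple is visited at most once with no batch in force. Batch $j$ is in force for at most $2^{j+1}$ visits, and at each of them $(\eta_h^k)^2\le2(\iota+Z_{h,s,a,j}(\mathbf f_h))/2^j$. Hence
\[
\sum_k\eta_h^k(s_h^k,a_h^k)^2\le4SA\iota+4SAJ\iota+4Z_h(\mathbf f_h)\le8SA\iota^2+4Z_h(\mathbf f_h).
\]
The variables $y_k=\eta_h^k(s_h^k,a_h^k)^2/(4\iota)$ lie in $[0,1]$, so $\bE_ke^{-y_k}\le e^{-\bE_ky_k/2}$. It follows that $\bE\exp\sum_k(\bE_ky_k/2-y_k)\le1$. Except with probability $e^{-\iota}$, we then have $\sum_k\bE_ky_k\le2\sum_ky_k+2\iota$, and therefore
\[
Y_h\le24SA\iota^2+8Z_h(\mathbf f_h).
\]
Combining this with \eqref{eq:Z1} and \eqref{eq:Z2} gives (b) and (c). The total failure probability is at most $\delta/8+3He^{-\iota}<\delta$.
\end{proof}

The rest of the proof is deterministic and takes place on the event of Lemma~\ref{lem:good}.

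\paragraph{Step 2: a clipped recursion.}
Fix $\ve>0$, and let $m$ be the number of steps $h\in[H-1]$ with $M_h\ge2\ve$. By optimism and \eqref{eq:triv}, each episode has regret at most $M_1$. If $m=0$, the left side of \eqref{eq:clip} is therefore zero.

Suppose that $m\ge1$. If $\ve<1/K$, then $\Lambda(\ve)/\ve\ge M_1^2K$. If $\tilde L_{1,m-1}(\ve)>HK$, then $\Lambda(\ve)/\ve\ge M_m^2HK/\ve\ge HK$. In both cases $\Reg(K)\le\Lambda(\ve)/\ve$, and \eqref{eq:clip} holds. We may thus assume
\begin{equation}\label{eq:wlog}
m\ge1,\qquad\ve\ge1/K,\qquad\tilde L_{1,m-1}(\ve)\le HK .
\end{equation}
For $h\le m$ we have $L_{\infty,h}/\ve\ge2$. Hence $L_{1,h}(\ve)=L_{1,h}$ at mild steps and $L_{1,h}(\ve)\ge2$ at steep steps. Since $x-1\le\log_2x$ on $[1,2]$,
\begin{equation}\label{eq:few}
\sum_{h\le m}\min\{1,L_{1,h}-1\}\le1+\log_2\tilde L_{1,m-1}(\ve)\le\iota .
\end{equation}

Let $\phi(u)=u(1-u)$. For $h\le m+1$ and $v\in[0,M_{h-1}]$, define
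\[
\psi_h(v)=v-\ve\,\phi(v/M_{h-1}).
\]
Because $\ve\le M_{h-1}$, the map $\psi_h$ is nondecreasing and $2$-Lipschitz, and it sends $[0,M_{h-1}]$ into itself. Also $v-\ve/4\le\psi_h(v)\le v$. Define thresholds by $t_{m+1}=2$ and
\[
t_h=\begin{cases}t_{h+1}+1/M_h+2(L_{1,h}-1),&h\text{ mild},\\(1+1/\iota)\,t_{h+1}+4,&h\text{ steep},\end{cases}
\]
and let
\[
X_h^k=\big(\psi_h(V_h^k)-V_h^{\pi^k}-\ve t_h\big)_+ .
\]
By \eqref{eq:triv} and $M_{m+1}<2\ve$, we have $X_{m+1}^k=0$. By \eqref{eq:few}, at most $\iota$ steps in $[m]$ are steep, so the factors $1+1/\iota$ multiply to at most $e$. It follows that $t_h\le e(3+\ln H+4\iota)\le5e\iota$. Consequently,
\begin{equation}\label{eq:X}
V_h^k-V_h^{\pi^k}\le X_h^k+14\iota\ve\qquad(h\le m+1).
\end{equation}

\begin{lemma}\label{lem:rec}
Let $h\le m$, $s\in\cS$, $a=\pi_h^k(s)$, $P=P_h(s,a)$ and $\eta=\eta_h^k(s,a)$. Then
\[
X_h^k(s)\le\begin{cases}L_{1,h}(\ve)\,PX_{h+1}^k+6\iota M_h^2\eta^2/\ve,&h\text{ mild},\\[2pt](1+1/\iota)L_{1,h}(\ve)\,PX_{h+1}^k+3\Gamma_h\eta^2/\ve,&h\text{ steep}.\end{cases}
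\]
\end{lemma}
\begin{proof}
Write $M=M_h$, $L=L_{1,h}$, $r=r_h(s,a)$, $V=V_{h+1}^k$ and $W=V_{h+1}^{\pi^k}$. Abbreviate $\rho(f)=\rho_h(f,P)$ for functions $f$, so that $V_h^{\pi^k}(s)=r+\rho(W)$.

\emph{Mild steps.} Let $u=V/M$, let $\sigma^2$ be the variance of $u$ under $P$, and let $y=\rho(V)$. By \eqref{eq:eta}, Lemma~\ref{lem:var} and $L\le2$,
\[
V_h^k(s)\le r+y+2M(\sigma\eta\sqrt\iota+3\eta^2).
\]
Apply the nondecreasing, $2$-Lipschitz map $\psi_h$. Then use $4M\sigma\eta\sqrt\iota\le\ve\sigma^2+4\iota M^2\eta^2/\ve$ and $12M\le2\iota M^2/\ve$. This gives
\begin{equation}\label{eq:m1}
\psi_h(V_h^k(s))\le\psi_h(r+y)+\ve\sigma^2+6\iota M^2\eta^2/\ve .
\end{equation}
Comparing $V$ with the constants $0$ and $M$ gives $y\le L\,PV$ and $M-y\le L(M-PV)$. Hence $|y/M-Pu|\le L-1$. Also $|(r+y)/(M+1)-y/M|\le1/M$. Since $\phi$ is $1$-Lipschitz on $[0,1]$,
\begin{equation}\label{eq:m2}
\psi_h(r+y)\le r+y-\ve\phi(Pu)+\ve(1/M+L-1).
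\end{equation}
Next, $V-\psi_{h+1}(V)=\ve\phi(u)$ and $P\phi(u)=\phi(Pu)-\sigma^2\in[0,1]$. By \eqref{eq:c1} with $b=0$,
\begin{equation}\label{eq:m3}
y\le\rho(\psi_{h+1}(V))+L\ve P\phi(u)\le\rho(\psi_{h+1}(V))+\ve\phi(Pu)-\ve\sigma^2+\ve(L-1).
\end{equation}
When we combine \eqref{eq:m1}--\eqref{eq:m3}, the terms $\ve\sigma^2$ and $\ve\phi(Pu)$ cancel:
\[
\psi_h(V_h^k(s))\le r+\rho(\psi_{h+1}(V))+\ve(t_h-t_{h+1})+6\iota M^2\eta^2/\ve .
\]
Finally, \eqref{eq:c1} with $b=\ve t_{h+1}$ gives $\rho(\psi_{h+1}(V))\le\rho(W)+\ve t_{h+1}+L\,PX_{h+1}^k$. The claim follows because $L=L_{1,h}(\ve)$.

\emph{Steep steps.} Let $\bar V=\bar V_{h+1}^k\ge V$. By (O1), \eqref{eq:eta} and Lemma~\ref{lem:mod},
\[
\psi_h(V_h^k(s))\le V_h^k(s)\le r+\rho(\bar V)+3\sqrt{\Gamma_h}\,\eta\le r+\rho(\bar V)+\ve+3\Gamma_h\eta^2/\ve .
\]
We have $V-W\le X_{h+1}^k+\ve(t_{h+1}+1/4)$. Using \eqref{eq:round}, $V_{h+1}^*\ge W$ and $1/K\le\ve$,
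\[
\bar V-W\le(1+1/\iota)(V-W)+\ve\le(1+1/\iota)X_{h+1}^k+b,\qquad b=\ve\big((1+1/\iota)t_{h+1}+2\big).
\]
Now \eqref{eq:c2} gives $\rho(\bar V)\le\rho(W)+b+\ve+(1+1/\iota)L_{1,h}(\ve)PX_{h+1}^k$. The claim follows because $b+2\ve=\ve t_h$.
\end{proof}

\paragraph{Step 3: summation.}
Put $w_h=M_h^2\tilde L_{1,h-1}(\ve)$. Unroll Lemma~\ref{lem:rec} from any step $g\le m$ and sum over $k$:
\begin{equation}\label{eq:unroll}
\tilde L_{1,g-1}(\ve)\sum_k\bE_kX_g^k(s_g^k)\le\frac e\ve\bigg(6\iota\sum_{\substack{h\le m\\\text{mild}}}w_hY_h+3\sum_{\substack{h\le m\\\text{steep}}}\Gamma_h\tilde L_{1,h-1}(\ve)Y_h\bigg).
\end{equation}
By Lemma~\ref{lem:good}(c), the steep sum is at most $38SA\iota^3\Lambda(\ve)$.

For the mild sum, consider the nonempty blocks $B_i=\{h\le m:2^i\le M_h<2^{i+1}\}$, and let $h_i=\max B_i$. We use that $L_{1,h}(\ve)\ge1$ whenever $M_h\ge\ve$. For $h\in B_i$ this gives $w_h\le4w_{h_i}$. Lemma~\ref{lem:good}(b), applied at $\min B_i$, then yields
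\[
\sum_{h\in B_i\text{ mild}}w_hY_h\le384\,SA\iota^2M_{h_i}w_{h_i}.
\]
The set $I_i=\{h:M_{h_i}/2\le M_h\le M_{h_i}\}$ has at least $M_{h_i}/2$ elements. Each of them satisfies $M_h\ge\ve$ and $w_h\ge w_{h_i}/4$. Hence $M_{h_i}w_{h_i}\le8\sum_{h\in I_i}w_h$. Each step lies in at most two of the sets $I_i$, and $M_h^2\le\Gamma_h$, so
\[
\sum_iM_{h_i}w_{h_i}\le16\Lambda(\ve).
\]
The right side of \eqref{eq:unroll} is therefore at most $C\iota^3SA\Lambda(\ve)/\ve$.

Taking $g=1$ and using optimism and \eqref{eq:X} proves \eqref{eq:clip}. Apply \eqref{eq:clip} with $\iota\ve$ in place of $\ve$. Since $\Lambda(\iota\ve)\le\Lambda(\ve)$,
\[
\Reg(K)\le14\iota^2K\ve+C\iota^2SA\Lambda(\ve)/\ve\qquad\text{for all }\ve>0 .
\]
The infimum over $\ve$ completes the proof of Theorem~\ref{thm:ub}.\qed

\subsection{Gap-dependent Regret Upper Bound}
By \eqref{eq:c1} with $b=0$, we have $V_h^*-V_h^{\pi^k}\le\Delta_h+L_{1,h}P_h(V_{h+1}^*-V_{h+1}^{\pi^k})$ along $\pi^k$. Hence
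\[
\Reg(K)\le\sum_{g=1}^H\tilde L_{1,g-1}\sum_k\bE_k\Delta_g(s_g^k,a_g^k).
\]
Take $\ve=\Delta_{\min}/(28\iota)$. Since $\Delta_{\min}\le H$, we have $m\ge1$. If \eqref{eq:wlog} fails, Step 2 shows that $\Reg(K)\le\Lambda_0/\ve$, which suffices. So assume \eqref{eq:wlog}.

By optimism, $\Delta_g(s,\pi_g^k(s))\le V_g^k(s)-V_g^{\pi^k}(s)$. For $g>m$, \eqref{eq:triv} shows that this is below $2\ve<\Delta_{\min}$, so the gap is zero. For $g\le m$, \eqref{eq:X} bounds it by $X_g^k(s)+\Delta_{\min}/2$, so the gap is at most $2X_g^k(s)$.

Lemma~\ref{lem:rec} remains true with the larger constants $L_{1,h}$ in place of $L_{1,h}(\ve)$. Step 3 with these constants gives $\tilde L_{1,g-1}\sum_k\bE_kX_g^k(s_g^k)\le C\iota^3SA\Lambda_0/\ve$. Summing over $g\le m$ proves Theorem~\ref{thm:gap}.\qed

\subsection{Proof of Proposition~\ref{prop:noti}}
Lemmas~\ref{lem:var} and~\ref{lem:good}, and Lemma~\ref{lem:mod} with $\Gamma_h=L_{\infty,h}^2$, do not use translation invariance. Neither does \eqref{eq:c1} with $b=0$, which implies
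\begin{equation}\label{eq:c3}
\rho_h(f,P)-\rho_h(g,P)\le L_{1,h}b+L_{1,h}P(f-g-b)_+\qquad(b\ge0).
\end{equation}
Let $\Lambda'=\sum_hL_{\infty,h}^2\tilde L_{1,h-1}^2$, $\ve=\iota\sqrt{SA\Lambda'/K}$ and $\ve_h=\ve/\tilde L_{1,h-1}$. Then $\ve_h=L_{1,h}\ve_{h+1}$, and $\ve_h\ge1/K$ for $h<H$.

If $2\ve>M_1$, the regret is at most $2K\ve$ and we are done. Otherwise $\tilde L_{1,H-2}\le\sqrt{\Lambda'}\le HK$, so $\sum_{h<H}\min\{1,L_{1,h}-1\}\le\iota$. This replaces \eqref{eq:few}. Let $m\le H-1$ be the largest index such that $M_h\ge2\ve_h$ for all $h\le m$. Keep the thresholds $t_h$, and define $\psi_h$ and $X_h^k$ with $\ve_h$ in place of $\ve$. Again $X_{m+1}^k=0$.

Lemma~\ref{lem:rec} now holds with $\ve_h$ and $L_{1,h}$ in place of $\ve$ and $L_{1,h}(\ve)$. Its proof changes in three places.
\begin{itemize}
\item In \eqref{eq:m3}, the term $L\ve P\phi(u)$ becomes $L\ve_{h+1}P\phi(u)=\ve_hP\phi(u)$.
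\item The two shifts $b$ are now multiples of $\ve_{h+1}$. Inequality \eqref{eq:c3}, used instead of Lemma~\ref{lem:clip}, turns them into the same multiples of $\ve_h$.
\item The rounding error $1/K$ is at most $\ve_{h+1}$ when $h+1<H$. It is absent when $h+1=H$, because $\bar V_H^k=V_H^k$.
\end{itemize}
After unrolling, step $h$ has weight $\tilde L_{1,h-1}/\ve_h=\tilde L_{1,h-1}^2/\ve$. Step 3 with $w_h=M_h^2\tilde L_{1,h-1}^2$ gives
\[
\Reg(K)\le14\iota K\ve+C\iota^3SA\Lambda'/\ve\le C\iota^2\sqrt{SAK\Lambda'} .\qed
\]

\section{Proofs of Regret Lower Bounds}
\paragraph{Step 1: the risk measures.}
Fix a step and omit it from the notation. Let $\lambda=L_\infty/M$, so that $\min\{2,L_1\}\le\lambda\le L_1$. Define $\ell(y)=\min\{L_1y,\ y+(\lambda-1)M\}$ for $y\ge0$ and $\ell(y)=0$ for $y<0$. For $X$ with quantile function $F^{-1}$, put
\[
\rho^\circ(X)=\sup_{z\in\mathbb R}\{z-\bE\ell(z-X)\},\qquad
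T(X)=\lambda\int_{1/4}^{1/4+1/\lambda}F^{-1}(u)\,du\quad(\text{if }\lambda\ge4).
\]

\begin{lemma}\label{lem:hard}
In case (i) of Theorem~\ref{thm:lb}, let $\rho=\rho^\circ$ if $\lambda<4$ and $\rho=\max\{\rho^\circ,T-M/2\}$ if $\lambda\ge4$. In case (ii), let $\rho$ be CVaR at level $1/L_1$. Then $\rho$ satisfies Assumption~\ref{asp}. Moreover, the following hold for $0<\ve\le M$ and $x=\ve/24$.
\begin{itemize}
\item[(a)] If $X=v$ with probability $p=1/L_1(\ve)$ and $X=v+y$ otherwise, where $0\le y\le x$, then $\rho(X)=v$.
\item[(b)] Let $F_q$ put mass $q$ at $0$ and mass $1-q$ at $M$. There are $q_0,q_1\in(0,1)$ with $\rho(F_{q_0})=M/4$, $\rho(F_{q_1})=M/4+x$ and $\kl(q_0,q_1)\le32x^2/\Gamma$.
\end{itemize}
\end{lemma}
\begin{proof}
The function $\ell$ is nondecreasing, with $\ell(y)\ge y$ and $\ell(0)=0$. Hence $\rho^\circ$ is a risk measure. For $X\in[0,M]$, its objective equals $z$ on $z\le0$ and is nonincreasing on $z\ge M$. We may therefore restrict to $z\in[0,M]$. For such $z$, the map $t\mapsto\ell(z-t)$ on $[0,M]$ is $L_1$-Lipschitz and has total variation at most $\ell(M)=\lambda M$. Integration by parts gives both Lipschitz bounds for $\rho^\circ$.

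If $\lambda=L_1$, then $\ell(y)=L_1y_+$ for $y\le M$. So in case (ii), $\rho$ coincides with $\rho^\circ$ on $\sD([0,M])$.

The functional $T$ is a risk measure. It is $\lambda$-Lipschitz for $\norm\cdot_1$, and hence $\lambda M$-Lipschitz for $\norm\cdot_\infty$. Taking the maximum with $\rho^\circ$ preserves the Lipschitz bounds, monotonicity and translation invariance, and $\rho(0)=0$.

(a) By translation invariance take $v=0$, so that $\rho(X)\ge0$. For $z\in[0,M]$, the objective is at most $z-p\ell(z)-(1-p)\ell(z-y)$. If $\ell(z)=L_1z$, this is nonpositive because $pL_1\ge1$. Otherwise $\ell(z)=z+(\lambda-1)M$, and $\ell(z-y)\ge z-y$ bounds the objective by $(1-p)y-p(\lambda-1)M$. It remains to check that
\[
(1/p-1)y\le(\lambda-1)M .
\]
If $\lambda\ge2$, then $y/p\le x\lambda M/\ve\le\lambda M/2\le(\lambda-1)M$. If $\lambda<2$, then $\lambda=L_1\ge1/p$ and $y\le M$. Thus $\rho^\circ(X)=0$. When $\lambda\ge4$, also $T(X)-M/2\le x-M/2<0$.

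(b) The function $z-q\ell(z)$ is convex on $[0,M]$, so its maximum is at an endpoint. This gives $\rho^\circ(F_q)=M(1-\lambda q)_+$. We use $\kl(q_0,q_1)\le(q_0-q_1)^2/(q_1(1-q_1))$, and we always set $q_1=q_0-x/L_\infty$.

In case (ii), and in case (i) with $\lambda<4$, take $q_0=3/(4\lambda)$. The two values are as claimed, and $1/(2\lambda)\le q_1\le3/4$. Hence $\kl(q_0,q_1)\le8\lambda x^2/L_\infty^2=8x^2/(ML_\infty)$, which is at most $32x^2/\Gamma$ in both situations.

In case (i) with $\lambda\ge4$, take $q_0=1/4+1/(4\lambda)$. For $q\in[1/4,q_0]$ we have $\rho^\circ(F_q)=0$ and $T(F_q)=M(1-\lambda(q-1/4))$. The two values are again as claimed. Since $1/4\le q_1\le1/2$, we get $\kl(q_0,q_1)\le\frac{16}3x^2/L_\infty^2$.
\end{proof}

\paragraph{Step 2: the hard instances.}
Let $\ve=\fR(K)/(2K)$ and $x=\ve/24$. The definition of $\fR$ gives $2K\ve\le K\ve+SA\Lambda(\ve)/\ve$, that is,
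\begin{equation}\label{eq:eps}
K\ve^2\le SA\Lambda(\ve).
\end{equation}
In particular $\Lambda(\ve)>0$, so $\ve\le M_1$. Redefine $m=\max\{h\in[H-1]:M_h\ge\ve\}$. For $h\le m$, take $p_h$, $q_{0,h}$ and $q_{1,h}$ from Lemma~\ref{lem:hard}.

There are three absorbing states $s_g$, $s_b$ and $s_o$. State $s_g$ pays $1$ per step and $s_b$ pays $0$. State $s_o$ pays $1/4$ at steps $h<m$ and $(M_m/4+x)/(M_m+1)$ at steps $h\ge m$. Its value at any step $h\le m$ is therefore $M_h/4+x$.

The other $S-3$ states are called \emph{lanes}, and the initial states cycle through them. In a lane $s$ the dynamics are as follows.
\begin{itemize}
\item At a step $h<m$, action $1$ pays $1/4$. It stays at $s$ with probability $p_h$ and otherwise moves to $s_o$.
\item Action $1$ at step $m$, and every action at later steps, stays at $s$ and pays $(M_m/4+x/2)/(M_m+1)$.
\item An \emph{arm} is a pair $(h,a)$ with $h\le m$ and $a\ne1$. It pays $0$, and it moves to $s_b$ with probability $q_{0,h}$ and to $s_g$ otherwise.
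\end{itemize}
Each lane has a parameter $\theta_s$, which is either $0$ or an arm. If $\theta_s=(h,a)$, that arm of lane $s$ uses $q_{1,h}$ instead of $q_{0,h}$. The rewards do not depend on $\theta$.

Say that a policy $\pi$ \emph{selects} the arm $(h,a)$ in lane $s$ if $h\le m$ is the first step with $\pi_h(s)\ne1$, and $\pi_h(s)=a$. Let $y=x$ if $\pi$ selects $\theta_s$, let $y=0$ if it selects another arm, and let $y=x/2$ if it selects no arm. We claim that
\[
V_1^\pi(s)=M_1/4+y .
\]
If an arm at step $h$ is selected, $V_h^\pi(s)=M_h/4+y$ by Lemma~\ref{lem:hard}(b). If none is selected, this identity holds at $h=m$ by the choice of rewards. At an earlier step $i$, the next value is $M_{i+1}/4+y$ with probability $p_i$ and $M_{i+1}/4+x$ otherwise. Lemma~\ref{lem:hard}(a) then gives $V_i^\pi(s)=1/4+M_{i+1}/4+y=M_i/4+y$, which proves the claim by backward induction.

Consequently, if $\theta_s=0$, selecting an arm costs $x/2$. If $\theta_s\ne0$, selecting no arm costs $x/2$.

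\paragraph{Step 3: the information bound.}
Give the arm $u=(h,a)$ the weight $\omega_u=\Gamma_h\tilde L_{1,h-1}(\ve)$. The total weight is $\Omega=(A-1)\Lambda(\ve)$. Draw the parameters $\theta_s$ independently, with $\theta_s=0$ with probability $1/2$ and $\theta_s=u$ with probability $\omega_u/(2\Omega)$.

Fix a lane $s$ and condition on the other parameters. Let $\bP_0$ and $\bP_u$ be the laws of the interaction when $\theta_s=0$ and $\theta_s=u$. Let $K_s$ be the number of episodes that start in $s$. Let $N_u$ count those in which $u$ is selected, and put $N=\sum_uN_u\le K_s$.

Since $S\ge4$, we have $K_s\le4K/S+1$. Using \eqref{eq:eps}, $\ve^2\le\Gamma_1\le\Lambda(\ve)$ and $A\ge2$,
\[
\ve^2K_s\le(4A+1)\Lambda(\ve)\le9\Omega .
\]
An episode that selects $u=(h,a)$ reaches it with probability $\prod_{i<h}p_i=1/\tilde L_{1,h-1}(\ve)$, and no other episode plays that arm of lane $s$. By the chain rule, the relative entropy between two such interactions is the sum over triples of the expected number of visits times the relative entropy of the transitions \citep[Lemma~5]{dom21}. Thus
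\[
\mathrm{KL}(\bP_0,\bP_u)=\frac{\bE_0N_u}{\tilde L_{1,h-1}(\ve)}\,\kl(q_{0,h},q_{1,h})\le\frac{32x^2\,\bE_0N_u}{\omega_u}.
\]
Averaging over the arms,
\[
\sum_u\frac{\omega_u}\Omega\,\mathrm{KL}(\bP_0,\bP_u)\le\frac{32x^2K_s}\Omega\le\frac{32\cdot9}{24^2}=\frac12 .
\]
Pinsker's and Jensen's inequalities now give $\sum_u(\omega_u/\Omega)\bE_uN\le\bE_0N+K_s/2$. By Step 2, the average regret of the episodes that start in $s$ is at least
\[
\frac12\cdot\frac x2\,\bE_0N+\frac12\cdot\frac x2\sum_u\frac{\omega_u}\Omega\,(K_s-\bE_uN)\ge\frac{xK_s}8 .
\]
Summing over the lanes, the regret averaged over $\theta$ is at least $xK/8=\fR(K)/384$. Some $\theta$ attains this value, which proves Theorem~\ref{thm:lb}.\qed

\end{document}
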